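# Nearly Monotone Piecewise Affine Variational Inequality Problems Are UEOPL-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of variational inequality problems on a box when the mapping is piecewise affine, is given by a network of affine and positive-part gates, and has the $P_0$ or $P_*(\kappa)$ property. The accuracy is written in binary, and an algorithm must return either an approximate solution or two points violating the property. For $P_0$, and for every fixed rational $\kappa>0$, this problem is complete for UEOPL, the class of problems solvable by following a unique path with increasing potential. Monotone problems, which correspond to $\kappa=0$, are solvable in polynomial time. The reduction also produces twice continuously differentiable $P_*(\kappa)$ mappings for which the combined homotopy has no interior turning point. Under cryptographic assumptions, these problems have no polynomial-time algorithm either. The $P$-matrix linear complementarity problem is not settled here.

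**Mathematics Subject Classifications:** 90C33, 90C60, 65H20, 68Q17

**Keywords:** variational inequality problems, $P_*(\kappa)$ mapping, homotopy, path following algorithm, unique end of potential line

## 1 Introduction

Given a closed convex set $X\subset R^n$ and a mapping $F:R^n\to R^n$, a point $x^*\in X$ solves the variational inequality problem (VIP) if
$$(x-x^*)^TF(x^*)\ge 0\quad\text{for all }x\in X. \tag{1}$$
We take $X=[-1,1]^n$. An *$\epsilon$-solution* is a point $x\in X$ with
$$\operatorname{gap}(x):=\max_{y\in X}\,(x-y)^TF(x)\le\epsilon .$$
Unmarked norms are maximum norms, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$.

For two points $x,x'$ put $d_i=(x_i-x_i')(F_i(x)-F_i(x'))$. The mapping is $P_0$ [14] if, whenever $x\ne x'$, some $i$ has $x_i\ne x_i'$ and $d_i\ge0$. It is $P_*(\kappa)$ [11, 17] if every pair satisfies
$$\sum_i d_i+4\kappa\sum_i(d_i)_+\ge0 . \tag{2}$$
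Thus $P_*(0)$ means monotone. The classes grow with $\kappa$, and all of them lie in $P_0$.

In 1999, Lin and Li [12] introduced a combined homotopy for the VIP. In 2010, Fan and Yan [6] traced it in a cone neighborhood and derived a global linear rate, assuming that the Jacobian is nonsingular and has a bounded inverse. Their sufficient condition for nonsingularity is that $F$ be $P_0$ with a symmetric Jacobian, which forces monotonicity. On a box, symmetry is unnecessary. This raises the question whether a homotopy without turning points makes a nonmonotone problem tractable.

Two positive results are known. In 1991, Kojima, Megiddo, Noma and Yoshise [11] solved linear complementarity problems with $P_*(\kappa)$ matrices in time polynomial in the input length and $\kappa$; see [13] for recent work. Nonlinear monotone problems, and more generally those satisfying the Minty condition, also have polynomial algorithms [1].

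In 2020, Fearnley, Gordon, Mehta and Savani [7] studied the class UEOPL (unique end of potential line). It contains $P$-matrix linear complementarity, unique sink orientations and simple stochastic games. They proved completeness for a discrete problem, one-permutation discrete contraction, and asked which natural problems are complete. In 2026, Batziou, Fearnley, Hollender and Savani [2] used that discrete problem to obtain cryptographic hardness for Tarski fixed points. To our knowledge, no class of variational inequality or complementarity problems has been shown complete.

In this paper, we prove completeness for piecewise affine VIPs given by networks, under the $P_0$ condition and under $P_*(\kappa)$ for every rational $\kappa>0$. So the two positive results have no common extension to these mappings unless all of UEOPL is solvable in polynomial time. Here an algorithm must either solve the VIP or exhibit a violation of the condition. We also prove cryptographic hardness when the condition is guaranteed and $F$ is $C^2$.

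The reduction stores checkpoints of a long computation in a binary counter. This device comes from [7] and goes back to Bennett's pebbling [3]; see also [4, 9]. Revealing an outer direction only near an inner solution is an idea used in [5], and graded scaling appears in [8]. The counter has to be solved in one particular order of its variables, whereas a $P$ property concerns every subset of the variables. We bridge this difference by mixing the variables with a matrix whose minors are all nonzero, and applying a quantitative form of the support uncertainty principle (compare [16]).

Section 2 defines the problems and gives a path following algorithm that places them in UEOPL. Section 3 constructs the reverse reduction and ends with the main result, Theorem 3. Section 4 gives consequences.

## 2 Algorithm

We begin with the input model. A *piecewise affine network* is a straight-line program whose gates form affine combinations with rational coefficients or apply $t\mapsto t_+$. All numbers are written in binary.

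**Problem VIP($\kappa$).** Given such a network $F$ and a rational $\epsilon\in(0,1]$, find an $\epsilon$-solution or two points of $X$ violating (2). In VIP($\infty$), the two points must violate the $P_0$ condition instead.

A violation for a larger parameter is a violation for every smaller one. Hence VIP($\kappa$) reduces to VIP($\kappa'$) whenever $\kappa\le\kappa'\le\infty$.

**Problem LINE.** The input consists of an integer $T\ge 1$, a label $w_0\in\{\pm1\}^m$, and Boolean circuits $\mathrm{Val}(t,w)\in\{0,1\}$ and $\mathrm{Nxt}(t,w)\in\{\pm1\}^m$. A pair $(t,w)$ with $0\le t\le T$ is *valid* if $\mathrm{Val}(t,w)=1$, and $(0,w_0)$ is valid. Find one of the following:

- an *end*: a valid pair $(t,w)$ such that $t=T$ or $(t+1,\mathrm{Nxt}(t,w))$ is invalid;
- a *collision*: two different labels that are valid at the same time.

We use the theorem of [7] that LINE is UEOPL-complete under polynomial-time reductions. There it is called UniqueForwardEOPL+1 and is written with a successor circuit $S$ and a potential $V$. To pass to our notation, declare $(t,w)$ valid when $S(w)\ne w$ and $V(w)=t$. To pass back, take the valid pairs as vertices and $t$ as the potential.

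Now fix an instance of VIP($\infty$) of length $L$. Let $\Pi$ be the projection onto $X$, put $\lambda=\epsilon/n$, and form the regularized normal map [15]
$$\Phi(y)=F(\Pi y)+\lambda\Pi y+y-\Pi y .$$

**Lemma 1** (i) *If $y\ne y'$ and $\Phi(y)=\Phi(y')$, then $\Pi y$ and $\Pi y'$ violate the $P_0$ condition.*

(ii) *If $\|\Phi(y)\|\le\epsilon/(4n)$, then $\Pi y$ is an $\epsilon$-solution.*

**Proof.** Write $x=\Pi y$ and $\nu=y-x$, and similarly for $y'$.

(i) The equality $x=x'$ would give $y=y'$, so $x\ne x'$. Both $x_i$ and $\nu_i$ are nondecreasing in $y_i$. Therefore
$$d_i=-\lambda(x_i-x_i')^2-(x_i-x_i')(\nu_i-\nu_i')<0$$
whenever $x_i\ne x_i'$.

(ii) For $z\in X$ we have $(x-z)^T\nu\ge0$ and $(x-z)^Tx\ge-n/4$. Hence $(x-z)^TF(x)\le2n\|\Phi(y)\|+\lambda n/4<\epsilon$. ∎

A *pattern* $P$ replaces each positive-part gate of $\Phi$ by the identity or by zero. It makes every gate an affine function of $y$, and we denote the resulting output by $\Phi_P$. Let $\mathcal H$ consist of the zero sets of all nonconstant arguments of positive-part gates, over all patterns.

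These affine functions have bit length polynomial in $L$. By Cramer's rule, we can compute an integer $C=2^{\mathrm{poly}(L)}$ with the following properties.

(a) $\Phi$ is $C$-Lipschitz, and every invertible $\Phi_P$ has a $C$-Lipschitz inverse.

(b) Distinct parallel hyperplanes of $\mathcal H$ are at least $1/C$ apart.

(c) If two distinct hyperplanes of $\mathcal H$ meet in $E$, a point within distance $\rho$ of both is within $C\rho$ of $E$.

(d) For every such $E$ and every $P$, the set $\Phi_P(E)+\operatorname{span}\{\mathbf 1\}$ lies in a hyperplane $\{b:a^Tb=a_0\}$ with integer coefficients of absolute value at most $C$. Indeed, this set has dimension at most $n-1$.

Put
$$\tau=\min\Big\{\frac{\epsilon}{4n},\frac1{4C}\Big\},\qquad q=(\tau,\tau^2,\dots,\tau^n)^T,\qquad \rho=\frac{\tau^n}{4nC^3},\qquad M=\|F(\mathbf 1)\|+1,$$
and consider the homotopy equation
$$H(y,\mu)=\Phi(y)-q-\mu M\mathbf 1=0 . \tag{3}$$

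**Lemma 2** *If $H(y,\mu)=0$, then the cube $U(y)=\{y':\|y'-y\|<\rho\}$ meets at most one hyperplane of $\mathcal H$.*

**Proof.** Suppose that it meets two. By (b) and (c), their intersection $E$ contains a point $y'$ with $\|y'-y\|\le C\rho$. Choose $P$ with $\Phi(y')=\Phi_P(y')$, and take $a,a_0$ from (d). Since $a^T\mathbf 1=0$,
$$|a^Tq-a_0|=|a^T(\Phi(y)-\Phi(y'))|\le nC^3\rho=\tau^n/4 .$$
But $a^Tq-a_0$ is a nonzero integer polynomial in $\tau$ of degree at most $n$. Its lowest nonzero term dominates, so its absolute value is at least $\tau^n\big(1-C\tau/(1-\tau)\big)\ge\tau^n/2$. This is a contradiction. ∎

Consequently $\Phi$ has at most two affine pieces on $U(y)$, and they can be found in polynomial time. Process the gates in order. All are affine on $U(y)$ until some positive-part gate has an argument taking both signs there. That argument identifies the hyperplane. One evaluation on each side then gives the two patterns.

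The following method is of the type introduced by Katzenelson [10].

**Algorithm 2.1** (exact path following)

**Step 0** (Initialization). Set $T=\lceil CM/\rho\rceil+1$ and $\mu_t=1-t/T$. Start with $t=0$ and
$$y^{(0)}=q+(M+1-\lambda)\mathbf 1-F(\mathbf 1).$$

**Step 1** (Termination). If $t=T$, return $\Pi y^{(t)}$.

**Step 2** (Injectivity test). Compute the pieces of $\Phi$ on $U(y^{(t)})$. If two points of the closed cube have the same image, return their projections.

**Step 3** (Newton step). Solve $H(y,\mu_{t+1})=0$ on each piece. Let $y^{(t+1)}$ be the solution in the cube, increase $t$ by one, and return to Step 1.

**Theorem 1** *From any rational solution of $H(y,\mu_t)=0$ with $t<T$, Steps 2 and 3 produce in polynomial time either a violation of the $P_0$ condition or a solution at $\mu_{t+1}$. The latter has bit length bounded by a fixed polynomial in $L$. Hence VIP($\kappa$) belongs to UEOPL for every rational $\kappa\ge0$ and for $\kappa=\infty$.*

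**Proof.** Step 2 consists of linear programs: for each pair of pieces and each $i$, maximize $y_i'-y_i''$ subject to $\Phi(y')=\Phi(y'')$. If it finds two points, Lemma 1 applies.

Otherwise the pieces are invertible, and $\Phi(U(y))$ is open by invariance of domain. The segment from $\Phi(y)$ to $q+\mu_{t+1}M\mathbf 1$ has length $M/T$. As long as this segment stays in $\Phi(U(y))$, its preimage is a piecewise affine path of length at most $CM/T<\rho$. The preimage therefore remains in a compact subset of $U(y)$, and the segment cannot leave $\Phi(U(y))$. Thus Step 3 succeeds. Its output is $\Phi_P^{-1}(q+\mu_{t+1}M\mathbf 1)$ for some $P$, so its bit length has a bound independent of $y$.

Since $y^{(0)}\ge\mathbf 1$, we have $H(y^{(0)},1)=0$. Define a LINE instance whose labels are canonical encodings of rational vectors, with a polynomial length sufficient for $y^{(0)}$ and for all outputs of Step 3. Declare $(t,y)$ valid if $H(y,\mu_t)=0$. Let Nxt perform Steps 2 and 3, with arbitrary output when Step 2 finds a violation.

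By Lemma 1, a collision gives a violation and an end at time $T$ gives an $\epsilon$-solution. At an earlier end, Step 2 must find a violation. ∎

## 3 Completeness

We now encode an arbitrary instance of LINE in a nearly monotone mapping.

We may assume that $T=2^\ell-1$, that $m\ge2$, and that Nxt preserves validity at all times $t<T$. To arrange this, enlarge $T$ and use the old pairs $(t',w)$ as new labels. Such a label is valid at time $t$ if it is an old valid pair and either $t'=t$, or $t'<t$ and it is an old end. The new successor leaves old ends unchanged and advances the other pairs. A new collision or a valid label at time $T$ solves the old instance.

A *ramp* is a nondecreasing 2-Lipschitz function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We have two examples in mind:
$$\omega_0(t)=t_+-(t-1)_+,\qquad \omega_2=6\omega_0^5-15\omega_0^4+10\omega_0^3 .$$
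The second is $C^2$. An *$\omega$-network* has rational affine gates and gates applying $\omega$. The construction works for any ramp.

Fix a rational $\kappa\in(0,1]$ and put
$$n=\ell m,\qquad A=(i^{\,j-1})_{i,j=1}^n,\qquad \gamma=n^{-(n+1)^2},\qquad \delta=\frac{\kappa\gamma^2}{2n},\qquad r=\frac{\delta}{384\,\ell^2m}.$$

**Lemma 3** *We have $\|A^{-1}\|\le1/\gamma$. If $\|Ax\|=\|b\|=1$, then at least one of the $2n$ products*
$$x_i(A^Tb)_i,\qquad (Ax)_ib_i\qquad(i=1,\dots,n)$$
*has absolute value at least $\gamma^2$.*

**Proof.** A nonzero polynomial with at most $k$ terms has fewer than $k$ positive roots, by Descartes' rule of signs. Hence every square submatrix of $A$ is nonsingular.

Any $n$ rows of $\binom IA$ therefore form a nonsingular integer matrix $N$ with entries at most $n^n$. Cramer's rule gives
$$\|(x,Ax)\|\le n\cdot n!\,n^{n^2}\|Nx\|\le\gamma^{-1}\|Nx\|.$$
Taking $N=A$ proves the first assertion. The inequality also shows that at most $n-1$ coordinates of $(x,Ax)$ have absolute value below $\gamma$. The same argument applies to $(A^Tb,b)$. So in one of the $2n$ positions both vectors have absolute value at least $\gamma$. ∎

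We first define a model mapping from a complete table of labels. Afterwards we show that a small network evaluates it without knowing the table.

A *labeling* is any function $w:\{1,\dots,T\}\to\{\pm1\}^m\cup\{0\}$, where $0$ represents a blank. Given $x\in R^n$, split $u=Ax$ into blocks $u_1,\dots,u_\ell\in R^m$ and put
$$v_k=r^{-(\ell+1-k)}u_k .$$
Starting from $t_\ell=0$, define for $k=\ell,\dots,1$
$$
\begin{aligned}
c_k&=w(t_k+2^{k-1}), & p_k&=4\,\omega\Big(\sum_{i=1}^m\omega(c_{ki}v_{ki}-1)-m+1\Big),\\
e_k&=\begin{cases}1,&p_k\ge3,\\0,&p_k<3,\end{cases} & t_{k-1}&=t_k+2^{k-1}e_k .
\end{aligned}\tag{4}
$$
Block $k$ is meant to store the checkpoint $c_k$. The number $p_k$ measures its progress, and the bits $e_k$ form a counter. For fixed $c_k$, the function $p_k$ is $16m$-Lipschitz in $v_k$. If $p_k>0$, then $c_{ki}v_{ki}>1$ for every $i$, so $c_k=\operatorname{sign}v_k$.

The checkpoints of the lower blocks jump when a bit changes. To remove these jumps, set
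$$a_k=\omega(p_k-1)-\omega(p_k-3),\qquad \beta_k=\ell+1-k-\ell\sum_{j>k}a_j,\qquad \alpha_k=\omega(\beta_k). \tag{5}$$
The quantity $a_k$ is nonnegative and 2-Lipschitz in $p_k$. It equals $1$ for $p_k\in[2,3]$, and it vanishes if $p_k\le1$ or $p_k=4$. If $a_j=1$, then $\alpha_k=0$ for all $k<j$. The residual of block $k$ is
$$s_k=v_k-3\alpha_kc_k .$$
From (4) and (5),
$$\alpha_k=1,\ \ c_k\ne0,\ \ \|s_k\|<1\quad\Longrightarrow\quad p_k=4,\ \ e_k=1,\ \ a_k=0 . \tag{6}$$

Next we let a residual act only when all lower residuals are small. For $s\in R$ and $B\le1$, define
$$\psi(s,B)=\omega(B-\omega(-s))-\omega(B-\omega(s)).$$
This function is odd and nondecreasing in $s$, is 2-Lipschitz in $B$, and satisfies $|\psi(s,B)|\le4|s|$. It vanishes for $B\le0$, and $|\psi(s,B)|=\omega(B)$ for $|s|\ge1$. Put $B_1=1$ and, for $k=1,\dots,\ell$,
$$h_{ki}=\psi(s_{ki},B_k),\qquad B_{k+1}=\omega(B_k)-\sum_{i=1}^m|h_{ki}| . \tag{7}$$
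Then
$$B_{k+1}>0\quad\Longrightarrow\quad B_k>0\ \text{ and }\ \|s_k\|<1 . \tag{8}$$
The model mapping is
$$F^w(x)=A^TG,\qquad G=(rh_1,r^2h_2,\dots,r^\ell h_\ell). \tag{9}$$
We also write $z$ for the vector with blocks $z_k=r^{\ell+1-k}s_k$. When two points $x,x'$ are compared, primes refer to $x'$ and $\Delta$ denotes the difference.

**Lemma 4** *For every labeling and every pair of points,*
$$\|\Delta z-\Delta u\|\le\delta\|\Delta u\| .$$

**Proof.** The vector $\alpha_\ell c_\ell$ is constant. Fix $k<\ell$ and let $D=\max_{j>k}\|\Delta v_j\|$.

Suppose first that $e_j=e_j'$ for all $j>k$. Then $c_j=c_j'$ for all $j\ge k$, so $|\Delta a_j|\le32mD$ for $j>k$. Thus $\|\Delta(\alpha_kc_k)\|\le64\ell^2mD$.

Otherwise take the largest $j>k$ with $e_j\ne e_j'$. Then $c_j=c_j'$, and $3$ lies between $p_j$ and $p_j'$. Hence $a_j,a_j'\ge1-32mD$. By (5), $\beta_k,\beta_k'\le32\ell mD$, and so $\alpha_k,\alpha_k'\le64\ell mD$.

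In both cases $\|\Delta(\alpha_kc_k)\|\le128\ell^2mD$. Since $r^{\ell+1-k}D\le r\|\Delta u\|$, we obtain
$$\|\Delta z_k-\Delta u_k\|\le384\ell^2mr\|\Delta u\|=\delta\|\Delta u\|. \qquad ∎$$

**Theorem 2** *For every labeling $w$, the mapping $F^w$ is $P_*(\kappa)$ on $R^n$.*

**Proof.** Fix $x\ne x'$. We may assume $\Delta G\ne0$. Define
$$\widetilde G_{ki}=r^k\big(\psi(s_{ki},B_k)-\psi(s'_{ki},B_k)\big).$$
Monotonicity of $\psi$ gives $\widetilde G_{ki}\,\Delta z_{ki}\ge0$. From (7),
$$|\Delta B_k|\le m\sum_{j<k}2^{k-1-j}\|\Delta h_j\| .$$
Consequently
$$\|\Delta G_k-\widetilde G_k\|\le2r^k|\Delta B_k|\le m\sum_{j<k}(2r)^{k-j}\|\Delta G_j\|\le4mr\|\Delta G\|\le\delta\|\Delta G\| . \tag{10}$$

Normalize by setting $\bar x=\Delta x/\|\Delta u\|$ and $b=\Delta G/\|\Delta G\|$, so that $\|A\bar x\|=\|b\|=1$. We claim that
$$(A\bar x)_ib_i\ge-\delta\qquad(i=1,\dots,n). \tag{11}$$
This is clear if one factor has absolute value at most $\delta$. Otherwise, by Lemma 4 and (10), the factors have the signs of the corresponding coordinates of $\Delta z$ and $\widetilde G$. Their product is then positive.

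The numbers $\bar d_i=\bar x_i(A^Tb)_i$ are a common positive multiple of the numbers $d_i$ for $F^w$. By (11), their sum satisfies
$$S:=\sum_i\bar d_i=\sum_i(A\bar x)_ib_i\ge-n\delta=-\kappa\gamma^2/2 .$$

Now apply Lemma 3. If some $|(A\bar x)_ib_i|\ge\gamma^2$, then this product is positive by (11). Hence $S\ge\gamma^2-n\delta>0$, which gives (2).

Otherwise some $|\bar d_i|\ge\gamma^2$. If it is positive, then $\sum_j(\bar d_j)_+\ge\gamma^2$. If it is negative, then $\sum_j(\bar d_j)_+\ge S+\gamma^2\ge\gamma^2/2$. In either case
$$S+4\kappa\sum_j(\bar d_j)_+\ge-\kappa\gamma^2/2+2\kappa\gamma^2>0. \qquad ∎$$

We turn to the network. Boolean circuits are simulated by $a\wedge b=\omega(a+b-1)$ and $\neg a=1-a$. The simulation takes values in $[0,1]$ and is correct on Boolean inputs. Signs and bits are converted by $\sigma\mapsto(1+\sigma)/2$. We also use
$$\operatorname{sel}(f,a,b)=\omega\big((f\wedge a)+(\neg f\wedge b)+(a\wedge b)\big),\qquad f,a,b\in[0,1].$$
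It returns $a$ if $f=1$ and $a$ is Boolean, and it returns $b$ if $f=0$ and $b$ is Boolean. If $a=b$ is Boolean, it returns this common value for every $f$.

**Algorithm 3.1** (the network $\widehat F$)

**Step 0** (Coordinates). Compute the blocks $v_k$ and
$$\sigma_{ki}=\omega(v_{ki})-\omega(-v_{ki}),\qquad Q_k=\sum_{i=1}^m\big(\omega(v_{ki}-1)+\omega(-v_{ki}-1)\big)-m+1 .$$

**Step 1** (Verification). For $k=\ell,\dots,1$, let $V_k$ be the simulated value of Val at the time with binary digits $(\hat e_\ell,\dots,\hat e_{k+1},1,0,\dots,0)$ and the label $\sigma_k$. Set
$$\hat p_k=4\omega(Q_k+V_k-1),\qquad \hat e_k=\omega(\hat p_k-2).$$
Compute $\hat a_k,\hat\beta_k,\hat\alpha_k$ from $\hat p$ by (5).

**Step 2** (Successor). Feed the values $\hat e_j$ and $\hat e_j\wedge\omega(v_{ji})$ to a simulated Boolean circuit. It selects the label stored in the lowest block with $\hat e_j=1$, or $w_0$ if there is none. It then applies Nxt at time $\hat t_0=\sum_j2^{j-1}\hat e_j$. Call the result $c^+$.

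**Step 3** (Residuals). Set
$$b_{ki}=\operatorname{sel}\Big(\omega(\hat p_k),\frac{1+\sigma_{ki}}2,\frac{1+c_i^+}2\Big),$$
$$\hat s_{ki}=v_{ki}-3\Big(\omega\big(\hat\beta_k-\ell(1-b_{ki})\big)-\omega\big(\hat\beta_k-\ell b_{ki}\big)\Big). \tag{12}$$

**Step 4** (Output). Apply (7) and (9) to $\hat s$, obtaining $\hat h$, $\widehat B$ and $\widehat F(x)$.

The absolute values in (7) need no further type of gate, because
$$|\psi(s,B)|=2\omega(B)-\omega(B-\omega(-s))-\omega(B-\omega(s)).$$
Thus $\widehat F$ is an $\omega$-network. It is constructed in time polynomial in the size of the LINE instance and the bit length of $\kappa$.

Since $\hat\beta_k\le\ell$, the large bracket in (12) equals $\hat\alpha_k(2b_{ki}-1)$ when $b_{ki}$ is Boolean. If $\hat\alpha_k=0$, it vanishes for every $b_{ki}\in[0,1]$.

Call $k\in\{0,\dots,\ell\}$ *regular* at $x$ if $\hat p_j\notin(2,3)$ for all $j>k$. For such $k$ the higher bits are Boolean, and we write $\hat t_k=\sum_{j>k}2^{j-1}\hat e_j$. The *record* $\mathcal R(x)$ consists of

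- the pairs $(\hat t_k+2^{k-1},\sigma_k)$ for regular $k\ge1$ with $\hat p_k>0$;
- the pair $(\hat t_0+1,c^+)$, if $0$ is regular and $\hat t_0<T$.

All these pairs are valid. For the first kind, $\hat p_k>0$ implies $Q_k>0$ and $V_k>0$. Hence all $|v_{ki}|>1$, the simulation is exact, and $V_k=1$. For the second kind, the inputs in Step 2 are Boolean, the selected label is valid at time $\hat t_0$, and Nxt preserves validity.

We say that a labeling $w$ *fits* $x$ if each nonblank $w(t)$ is valid at time $t$ and the graph of $w$ contains $\mathcal R(x)$.

**Lemma 5** *If $w$ fits $x$, then $\widehat F(x)=F^w(x)$. Moreover, $c_k\ne0$ whenever $B_k>0$ and $\alpha_k>0$.*

**Proof.** We first show by downward induction that $\hat t_k=t_k$ for all regular $k$, and that $\hat p_k=p_k$ for all regular $k\ge1$.

Assume that $k\ge1$ is regular and $\hat t_k=t_k$. If $\hat p_k>0$, the record gives $c_k=\sigma_k$. If $p_k>0$, then (4) gives $c_k=\sigma_k$. In either case $c_k=\operatorname{sign}v_k$ is valid, so $V_k=1$ and $p_k=4\omega(Q_k)=\hat p_k$. In the remaining case both numbers are zero. If $k-1$ is also regular, it follows that $\hat e_k=e_k$ and $\hat t_{k-1}=t_{k-1}$.

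Hence $\hat\beta_k=\beta_k$ for regular $k\ge1$. If $k$ is not regular, take the largest $j>k$ with $\hat p_j\in(2,3)$. This $j$ is regular, so $a_j=\hat a_j=1$ and $\alpha_k=\hat\alpha_k=0$. Therefore $\hat\alpha_k=\alpha_k$ for all $k\ge 1$, and $\alpha_k>0$ implies that $k$ is regular.

We now prove $\hat h_k=h_k$, together with the second assertion, by upward induction on $k$. The induction hypothesis gives $\widehat B_k=B_k$. If $B_k\le0$, both $\hat h_k$ and $h_k$ vanish. If $\alpha_k=0$, then $\hat s_k=s_k=v_k$. So assume $B_k>0$ and $\alpha_k>0$. It suffices to show that $c_k\ne0$ and $2b_k-\mathbf 1=c_k$.

If $p_k\ge1$, then $c_k=\sigma_k\ne0$, and Step 3 selects $\sigma_k$.

Let $p_k<1$, so that $a_k=e_k=0$. By (8), $B_i>0$ and $\|s_i\|<1$ for every $i<k$. We claim that $p_i=4$ for $i=k-1,\dots,1$. Indeed, once $a_j=0$ for $i<j\le k$, we have $\beta_i=\beta_k+k-i>1$ and hence $\alpha_i=1$. The induction hypothesis gives $c_i\ne0$, and (6) applies.

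Thus $0$ is regular, all bits below position $k$ equal $1$, and
$$\hat t_0+1=t_k+2^{k-1}\le T .$$
The record now gives $c_k=c^+\ne0$. If $p_k=0$, Step 3 selects $c^+$. If $0<p_k<1$, then $\sigma_k=c_k=c^+$, and Step 3 returns their common value. ∎

Finally, put
$$\eta=\frac{2^{-\ell}}m,\qquad \epsilon=\frac{r^{\ell+1}\eta^2}8,\qquad \lambda=\frac\epsilon n,\qquad F(x)=\widehat F(x)+\lambda x . \tag{13}$$
These constants have polynomial bit length.

**Lemma 6** *Let $x\in R^n$ satisfy $\operatorname{gap}(x)\le\epsilon$, and let $w$ fit $x$. Then $\operatorname{sign}u_1$ is valid at time $T$.*

**Proof.** We have $\|u-z\|\le3r\le\gamma$. By Lemma 3, the point $y=A^{-1}(u-z)$ lies in $X$. The properties of $\psi$ give $h_{ki}s_{ki}\ge h_{ki}^2/4$. Using Lemma 5,
$$\epsilon\ge(x-y)^TF(x)=z^TG+\lambda(x-y)^Tx\ge\frac{r^{\ell+1}}4\sum_{k,i}h_{ki}^2-\frac\epsilon4 .$$
Hence $|h_{ki}|\le\eta$ for all $k$ and $i$. By (7), $1-B_{k+1}\le2(1-B_k)+m\eta$, so
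$$1-B_{\ell+1}\le(2^\ell-1)m\eta<1 .$$
Now (8) gives $B_k>0$ and $\|s_k\|<1$ for every $k$.

Starting from $\alpha_\ell=1$, apply Lemma 5 and (6) for $k=\ell,\dots,1$. Each application gives $a_k=0$, which makes the next lower $\alpha$ equal to $1$. We conclude that $p_k=4$ and $e_k=1$ for all $k$. In particular, $\operatorname{sign}u_1=c_1=w(T)\ne0$. ∎

We can now prove the main result.

**Theorem 3**

(i) *VIP($\kappa$) is UEOPL-complete for every fixed rational $\kappa>0$ and for $\kappa=\infty$.*

(ii) *Let $\omega\in\{\omega_0,\omega_2\}$, and let $\kappa\in(0,1]$ be rational. Suppose that a LINE instance has exactly one valid label at each time and that Nxt maps each of them to the next. In time polynomial in the size of the instance and the bit length of $\kappa$, one can construct an $\omega$-network $F$ and rationals $\epsilon,\lambda>0$ such that*
$$\sum_id_i+4\kappa\sum_i(d_i)_+\ge\lambda\|x-x'\|_2^2\qquad\text{for all }x,x'\in R^n, \tag{14}$$
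*and the final label can be recovered in polynomial time from any rational $\epsilon$-solution. For $\omega=\omega_2$, the mapping $F$ is $C^2$.*

**Proof.** (i) Membership is Theorem 1. It is enough to prove hardness for $\kappa\le1$. Use (13) with $\omega=\omega_0$. Records at rational points can then be computed exactly in polynomial time.

If a set of valid pairs with positive times has no collision, it extends to a labeling by putting blanks at all other times.

Suppose that we receive an $\epsilon$-solution $x$. Either $\mathcal R(x)$ contains a collision, or some labeling fits $x$ and Lemma 6 gives a valid label at time $T$. Both outcomes solve LINE.

Suppose instead that we receive $x,x'$ violating (2). If $\mathcal R(x)\cup\mathcal R(x')$ had no collision, one labeling $w$ would fit both points. By Lemma 5, $F$ would agree there with $F^w+\lambda I$. Adding $\lambda I$ can only increase each $d_i$, so this would contradict Theorem 2. The two records therefore contain a collision, which solves LINE.

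(ii) The normalization at the start of this section preserves the hypothesis. The labeling by the unique valid labels fits every $x\in R^n$. Hence $F=F^w+\lambda I$ everywhere, and Theorem 2 gives (14). By Lemma 6, the final label is read from the signs of the first $m$ coordinates of $Ax$. Smoothness follows from that of $\omega_2$. ∎

## 4 Consequences

The promise problem in Theorem 3(ii) is known as Sink-of-Verifiable-Line. Bitanski, Paneth and Rosen [4] proved that it has no probabilistic polynomial-time algorithm, provided that subexponentially secure indistinguishability obfuscation and subexponentially secure injective one-way functions exist.

**Corollary 1** *Under these cryptographic assumptions, fix any rational $\kappa>0$. No probabilistic algorithm finds $\epsilon$-solutions in time polynomial in the network size and $\log(1/\epsilon)$ for all $\omega_2$-networks satisfying (14) with some $\lambda>0$. The same holds for $\omega_0$-networks. It also holds, for either class, for the complementarity problem*
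$$\xi\ge0,\qquad f(\xi)\ge0,\qquad \xi^Tf(\xi)\le\epsilon , \tag{15}$$
*even when a solution is guaranteed.*

**Proof.** The first two assertions follow from Theorem 3(ii). For the last, take $f(\xi)=F(\xi-\mathbf 1)$.

Since $\widehat F$ is bounded, Brouwer's theorem shows that $F=\widehat F+\lambda I$ is onto, and (14) makes its inverse continuous. At its zero, the proof of Lemma 6 gives $\|u\|\le4r$, so $\|x\|\le4r/\gamma<1$. Points near $F^{-1}(\theta\mathbf 1)+\mathbf 1$, for small $\theta>0$, therefore satisfy (15) strictly. In particular, rational solutions exist.

If $\xi$ satisfies (15) and $x=\xi-\mathbf 1$, then $\operatorname{gap}(x)=\xi^Tf(\xi)\le\epsilon$. Lemma 6 recovers the final label. ∎

We return to the combined homotopy of [6, 12]. Write the box as $g(x)\le0$, with components $\pm x_i-1$, and let $Y=\operatorname{diag}(y)$. The homotopy is
$$\begin{pmatrix}(1-\mu)\big(F(x)+\nabla g(x)y\big)+\mu(x-x^{(0)})\\ Yg(x)-\mu Y^{(0)}g(x^{(0)})\end{pmatrix}=0. \tag{16}$$

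**Corollary 2** *For the $C^2$ mappings of Theorem 3(ii), the Jacobian of (16) with respect to $(x,y)$ is nonsingular whenever $g(x)<0$, $y>0$ and $0<\mu\le1$.*

**Proof.** The Schur complement of the block $\operatorname{diag}(g(x))$ is
$$J=(1-\mu)F'(x)+\mu I+(1-\mu)\sum_j\frac{y_j}{-g_j(x)}\nabla g_j\nabla g_j^T .$$
The last two terms form a positive diagonal matrix. Let $v\ne0$. Applying (14) to $x$ and $x+\theta v$, dividing by $\theta^2$ and letting $\theta\to0$, we find an index $i$ with $v_i(F'(x)v)_i>0$. Then $v_i(Jv)_i>0$, so $Jv\ne0$. ∎

Thus the nonsingularity assumption of [6] holds throughout the interior on these instances. Under the assumptions of Corollary 1, it cannot by itself guarantee a polynomial running time, for this homotopy or for any other method.

**Remark 1** The accuracy in (13) is exponentially small in a polynomial of the input size. Our results concern running times polynomial in $\log(1/\epsilon)$. They do not exclude running times polynomial in $1/\epsilon$.

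**Remark 2** A piecewise affine network can be rewritten as a linear complementarity system by introducing variables for its gates. The resulting matrix need not be a $P$-matrix, since that property also constrains patterns which no input realizes. Theorem 3 therefore does not decide whether $P$-matrix linear complementarity is UEOPL-complete.
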